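# Learning Positive Hierarchical Naive Bayes Models of Bounded Degree and Unknown Structure in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hierarchical naive Bayes models explain dependence among features by a tree of latent variables below the class variable. We study models in which the cardinalities and the number of children of each latent variable are bounded, and all parameters are at least a positive constant. We show that the distribution of every such model can be learned from independent records in quasi-polynomial time. The tree is unknown and may have any height. No rank, separation or identifiability condition is needed. The output is a circuit that evaluates and samples the distribution, rather than a tree model. We also obtain polynomially many partitions of the features such that the descendants of each latent variable are a union of weakly dependent blocks in one of them.

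**Keywords:** Naive Bayes model, latent tree models, latent variables, distribution learning, computational complexity.

## 1 Introduction

Zhang, Nielsen and Jensen [18] introduced hierarchical naive Bayes (HNB) models as a tool for discovering latent variables in classification problems. They asked which of these models can be reconstructed from data, and they identified the cost of their search algorithm as a major drawback. The two issues are linked. Different models can represent the same distribution, and the standard efficient algorithms rely on conditions that exclude such ambiguity.

Several algorithms with guarantees are known. Cryan, Goldberg and Goldberg [8] learn latent trees with binary variables in polynomial time. Mossel and Roch [14] allow more states when the conditional probability tables have determinants bounded away from zero. They also show that the unrestricted problem is as hard as learning parity with noise. Spectral methods [2,11] require rank conditions. A single latent variable of bounded cardinality requires none [6,9]. Koehler and Mossel [12] recover certain trees that have the same, possibly singular, table on every edge. Recent work on the topology of tree tensor networks assumes a quantitative form of identifiability [7].

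This paper replaces rank and identifiability conditions by positivity. We give a quasi-polynomial algorithm for all models of bounded degree and cardinality whose parameters are bounded away from zero. To our knowledge, no such algorithm was known when the tree is not given. Taking a class variable with one state gives the same result for ordinary latent tree models.

There are two obstacles. With singular tables, the class can be predictable from all the features and yet independent of every small set of them [12,13]. Low-order marginals are therefore not enough. Moreover, the data need not reveal which features lie below a given latent variable, so the tree cannot be recovered first.

We use a determinant to split the features into blocks that respect a latent variable. We then build tests from a few blocks at a time, without deciding on which side the other blocks lie. The tests are computed from a rough model, but they detect errors much smaller than the error of that model. We can therefore add features one at a time without losing accuracy.

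Several tools are borrowed. The outer loop resembles iterative compression [17], and its last step is a hierarchical singular value decomposition [10] driven by tests, as in spectral learning [11]. We also use bases of maximal volume [6,9], canonical paths on trees [4], Taylor extrapolation after a change of variable [3], and the connections among noise, sensitivity and degree [15,16].

Section 2 defines the models, states the main theorem and gives a structural property. Section 3 presents the algorithm. Section 4 discusses lower bounds, and Section 5 concludes. The longer proofs are in the appendix.

## 2 Positive HNB models

An HNB model is a Bayesian network on a rooted tree. The root is the class variable $C$, the leaves are the features $Y_1,\dots,Y_n$, and the remaining nodes are latent. We call the model *$(k,b,\alpha)$-positive* if

- every variable has at most $k$ states,
- every latent variable has at most $b$ children, and
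- every entry of every probability table is at least $\alpha$.

The class variable may have any number of children. For a signed measure, $\|\cdot\|$ denotes the $\ell_1$ norm.

**Theorem 1** *Fix $k$, $b\ge2$ and $\alpha>0$. There are a constant $a$ and a randomized algorithm with the following property. Given $\varepsilon\in(0,1/4)$ and independent records of $(C,Y_1,\dots,Y_n)$ from a $(k,b,\alpha)$-positive HNB model $P$, it runs in time $\exp(O(\log^a(n/\varepsilon)))$. With probability at least $1-\varepsilon$, it returns a distribution $\hat P$ with $\|\hat P-P\|\le\varepsilon$. This distribution can be evaluated and sampled within the same time bound.*

In particular, the classifier defined by $\hat P$ has error at most $\varepsilon$ above the Bayes error.

All constants depend only on $k,b,\alpha$. Let $L=L_0+\log(n/\varepsilon)$ for a large constant $L_0$. A number is *polylogarithmic* if it is at most $L^{O(1)}$, and *quasi-polynomial* if it is at most $\exp(L^{O(1)})$. An *accuracy* is a number in $(0,1)$ with quasi-polynomial reciprocal. The letter $W$ denotes a polylogarithmic number that may change between lines, but never depends on the accuracies $\delta$ and $\varepsilon_1$ chosen below. Two positive quantities are *comparable* if their ratio lies between two positive constants. We put
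$$q_0=1+L^{-3},\qquad \beta=\exp(-L^6).$$

### 2.1 Pieces

Each class has probability at least $\alpha$, so we can treat the classes separately. Fix one. Sum out the latent nodes that have a single child, and replace the root by a binary tree of latent nodes with one state. From now on, $P$ is the resulting distribution. Its tree has $O(n)$ nodes and bounded degree, and $P$ is a product of edge factors with values in $[\alpha,1]$. We write $P_U$ for its marginal on a set $U$ of features.

Changing one variable changes the joint probability by a bounded factor. Hence, for a constant $c>0$, every variable takes each of its states with probability at least $c$, given any event about the other variables. If $j$ latent nodes, with joint state $z$, separate the feature sets $A$ and $B$, then
$$c^{j}\le \frac{P(x_A,x_B)}{P(x_A)P(x_B)}=\sum_z\frac{P(z|x_A)P(z|x_B)}{P(z)}\le c^{-j}. \tag{1}$$
These facts remain true after fixing the values of some variables. A *conditional on $U$* is the distribution of $x_U$ given values of some variables outside $U$.

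A *piece* is a connected set of edges that shares at most two nodes with the other edges. These *boundary nodes* are latent. A tree with $O(n)$ edges can be split recursively into two pieces at a time, down to single edges, with depth $O(\log n)$ [1]. Fix such a *hierarchy*. It is used only in the analysis. Its level $\ell$ consists of the pieces at depth $\ell$ and the single edges at smaller depths.

When $U$ is understood, $U_v$ is the set of features of $U$ in the piece $v$. We write $x_v$ for their values and $P_v$ for their distribution.

### 2.2 Domination

For distributions $\mu,\nu$ and $q>1$, define
$$[\mu:\nu]_q=\sup\{\mu(h):h\ge0,\ \nu(h^q)\le1\}=\|\mu/\nu\|_{L^{q/(q-1)}(\nu)} .$$
This quantity is multiplicative over independent products. It does not increase when $q$ grows or when both distributions are marginalized. Also,
$$[\mu:\lambda]_{qq'}\le[\mu:\nu]_q\,[\nu:\lambda]_{q'}. \tag{2}$$

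**Lemma 1** *Let $Q$ be a distribution on the features of a piece $w$ of the hierarchy. Suppose the following hold for $w$ and its descendants $v$.*

*(i) If $v$ is a single edge, then $P_v$ and $Q_v$ are comparable.*

*(ii) If $v$ has children $v_1,v_2$, then $Q_v$ is comparable to $Q_{v_1}\otimes Q_{v_2}$. Moreover, $P_v$ and $Q_v$ are comparable outside an event of probability at most $\exp(-L^5)$ under each.*

*Then $[P_w:Q]_{q_0}$ and $[Q:P_w]_{q_0}$ are $O(1)$.*

**Proof:** Let $K$ be the comparability constant. We show that $\|P_v/Q_v\|_{L^s(Q_v)}\le K+1$ when $v$ has height at most $j$ and $1/s=jL^{-4.5}$. This is clear for $j=0$. By induction and (1), the norm is $O(1)$ at the exponent belonging to $j-1$. At the new exponent, Hölder's inequality bounds the contribution of the exceptional event by $O(e^{-\sqrt L})\le1$. The complement contributes at most $K$. Since $j=O(L)$, we end with $s\ge1+L^3$. The other direction is symmetric. Q.E.D.

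### 2.3 Summaries and degrees

Let $Q$ be a positive distribution on $U$. A *summary system* for $Q$ assigns a function $S_v(x_v)$ to each piece of the hierarchy. We require that $S_v$ be a function of the summaries of the children of $v$. We also require that, under $Q$, $x_v$ be independent of the other features given $S_v$.

Let $E_v$ be conditional expectation given $S_v$ and the features outside $v$. These are orthogonal projections of $L^2(Q)$. They commute, since $E_vE_w=E_w$ for $v\subseteq w$, and disjoint pieces are resampled independently. Write $f^{>D}$ for the projection of $f$ on the eigenspaces of $\mathcal N=\sum_v(I-E_v)$ with eigenvalue above $D$.

**Theorem 2** *There is $u\ge L^{-O(1)}$ with the following property. For every summary system and every conditional $M$ on $U$, the function $f=M/Q$ satisfies, for all $D$,*
$$\|f^{>D}\|_{L^2(Q)}^2\le O(L)\,e^{-uD}\,\|f\|_{L^3(Q)}^2 .$$

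Call $Q$ a *thin product* if it is a product over the cells of a partition of $U$, and each edge of the tree separates features of only $O(1)$ cells. Under a product distribution, every function has an orthogonal Efron–Stein decomposition $f=\sum_Jf_J$ over sets $J$ of cells [16].

**Corollary 1** *For a thin product, the bound of Theorem 2 holds for $\sum_{|J|>D}\|f_J\|^2$, with $u$ reduced by a constant factor. It remains true if cells are merged into blocks.*

**Proof:** Let $S_v$ list the features of $v$ whose cells are not contained in $v$. The eigenvalue of $\mathcal N$ on $f_J$ is the number of pieces that contain a cell of $J$. Assign each cell to the smallest piece containing it. By thinness, each piece receives $O(1)$ cells, so the eigenvalue is $\Omega(|J|)$. Merging cells can only lower degrees. Q.E.D.

## 3 Learning positive HNB models

A *$\delta$-oracle* for $U$ is a distribution $\hat P\ge\alpha^{|U|}$ that can be evaluated and sampled, and satisfies $\|\hat P-P_U\|\le\delta$. Suppose we have such oracles for the current features and their subsets. We add a feature in three steps:

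i. Find candidate groups of features.

ii. Build tests from the groups.

iii. Use the tests and fresh records to learn the enlarged distribution.

We write $x[V\leftarrow y]$ for $x$ with its values on $V$ replaced by those of $y$.

### 3.1 Learning groups of features

Let $\sigma_1=e^{-L}$ and $\log(1/\sigma_{r+1})=(\log(1/\sigma_r))^{a_1}$, where $a_1$ is a large constant. Let $\theta_r=\sigma_{r+1}^{1/(2r+2)}$.

Choose $r\le k^2$ and disjoint sets $I,I'$ of at most $r-1$ *pivot* features each. Choose configurations $p_1,\dots,p_r$ of $I$ and $p'_1,\dots,p'_r$ of $I'$. Define
$$\Phi(x)=\det\Big(P_U\big(x[I\leftarrow p_l][I'\leftarrow p'_{l'}]\big)\Big)_{l,l'\le r},$$
$$\Gamma_{ij}(x)=\max\frac{|\Phi(x)\Phi(x^{ij})-\Phi(x^i)\Phi(x^j)|}{P_U(x)^{2r}}.$$
Here $x^i$, $x^j$ and $x^{ij}$ result from changing feature $i$, feature $j$, or both. The maximum is over the new values.

The function $\Gamma_{ij}$ is a Lipschitz function of $O(1)$ bounded probability ratios. With a sufficiently accurate oracle, we can therefore estimate $\mathbb E\Gamma_{ij}$ to within $\theta_r$, after clipping the ratios to their known range. Join $i$ and $j$ if the estimate exceeds $2\theta_r$. The connected components are the *blocks* of a partition. Trying all choices gives a list of $n^{O(1)}$ partitions.

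**Theorem 3** *Suppose the estimates have the stated precision. For every piece $v$, there are a listed partition $\Pi_v$ and a thin product $Q^v$ on $U$ such that*

*(i) $U_v$ is a union of blocks of $\Pi_v$;*

*(ii) every cell of $Q^v$ lies in a block of $\Pi_v$;*

*(iii) $[P_U:Q^v]_{q_0}\le e^W$ and $[Q^v:P_U]_{q_0}\le e^W$.*

This applies in particular to the features below any latent variable. By (ii) and (iii), the total correlation among the blocks is polylogarithmic, although that among the features can be of order $n$.

### 3.2 Building tests

Fix an accuracy $\eta$ and a polylogarithmic $t$. A *probe* specifies sets $V,V_1,\dots,V_{k^2}$, each a union of at most $t$ blocks of one listed partition. It also specifies indices $i_1,\dots,i_{k^2}\in\{1,\dots,k^2\}$. Given records $\omega^0,\dots,\omega^{k^2}$, its value at $x$ is the vector with entries
$$\left\lfloor\frac1\eta\log\frac{\hat P(\omega^0[V\leftarrow x][V_j\leftarrow\omega^{i_j}])}{\hat P(\omega^0[V\leftarrow x])}\right\rfloor,\qquad j\le k^2. \tag{3}$$

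A *test* is the indicator of a conjunction of at most $t$ conditions. Each condition prescribes the value of a probe or of one feature. Every probe receives its own independent records from $P_U$. The set $\mathcal T_t$ of test specifications has quasi-polynomial size.

For a function $\Delta$ on the configurations of $U$, write $\Delta(h)=\sum_x\Delta(x)h(x)$.

**Theorem 4** *There are accuracies $\eta$ and $\delta_0$ such that, for every accuracy $\varepsilon_1$, there are a polylogarithmic $t$ and an accuracy $\varepsilon_2$ with the following property. Build the tests from a $\delta_0$-oracle and a list as in Theorem 3. Let $\Delta$ take values in a Hilbert space, with $\sum_x\|\Delta(x)\|\ge\varepsilon_1$. Suppose there are conditionals $M_i$ on $U$ and weights $w_i\ge0$ such that*
$$\|\Delta(h)\|^2\le\sum_iw_iM_i(h)^2\ \text{ for all }h,\qquad \sum_iw_i[M_i:P_U]_{6/5}^2\le1/\varepsilon_1. \tag{4}$$
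*Then some unit vector $g$ satisfies $\sum_{\tau\in\mathcal T_t}\mathbb E_\omega\langle g,\Delta(\tau)\rangle^2\ge\varepsilon_2$.*

The oracle accuracy $\delta_0$ is fixed before $\varepsilon_1$. This is what prevents errors from accumulating.

### 3.3 Learning the distribution

We maintain a signed measure $F$ on the current set $U$ with $\|F-P_U\|\le\delta$. It is stored as a circuit of linear combinations and of products over disjoint feature sets. Its marginals can therefore be computed exactly.

This gives an $O(n\delta)$-oracle $\hat P_B$ for every $B\subseteq U$. Order $B$, form the successive conditionals of $F$, and replace each by the nearest probability vector with entries at least $\alpha$. Use the uniform vector when a conditional is undefined. Each conditional then has expected error $O(\delta)$ under $P$.

Let $Y$ be the next feature. We first generate *candidate sets*, starting from $U$. For a candidate $B$ with $|B|\ge2$, take each listed partition of $B$ whose blocks have size at most $2|B|/3$. Group its blocks greedily into two sets $B_1,B_2$ of size at most $2|B|/3$. Call this pair a *split*, and declare both sets candidates. There are $n^{O(1)}$ splits per candidate and $n^{O(\log n)}$ candidates.

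We process the candidates in order of increasing size. Each receives a reference measure $R_B$, the norm $\|G\|_B^2=\sum G^2/R_B$, and a space $V_B$ with an orthonormal basis of at most $N$ signed measures $F_i$. Put
$$R_B^+=R_B+\frac1{2N}\sum_i|F_i|.$$
For a singleton, $R_B$ is uniform and $V_B$ contains all signed measures. Otherwise we proceed as follows, with $\bar B=U\setminus B$.

1. Let $R_B$ be $\frac12\hat P_B$ plus $\frac18$ of the average of $R^+_{B_1}\otimes R^+_{B_2}$ over the splits. By induction, $R_B$ has mass at most one.
2. Form the Gram matrix of all products of a basis element of $V_{B_1}$ and one of $V_{B_2}$, over all splits. Its eigenvectors with eigenvalue at least $\varepsilon_1$ define combinations of these products. Let $V_B^\circ$ be their span.
3. For each test $\tau$ on $\bar B$ and each state $j$ of $Y$, let $v_{\tau,j}$ be the projection on $V_B^\circ$ of $\sum_{x_{\bar B}}\tau(x_{\bar B})P(x_B,x_{\bar B},Y=j)$.
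4. Let $V_B$ be spanned by the top $N$ eigenvectors of $\sum_{\tau,j}\mathbb E_\omega\, v_{\tau,j}v_{\tau,j}^{\top}$, or by all of them if there are fewer.

When $\bar B$ is empty, the only test is the constant one. The new measure $F(\cdot,j)$ is the projection of $P(x_U,Y=j)$ on $V_U$. All inner products are estimated by sampling. The parameters $\delta,\varepsilon_1,N$ are chosen in the proof of Theorem 1.

## 4 Lower bounds

Known results show why positivity and superpolynomial time appear in Theorem 1. Without positivity, four-state models of bounded degree encode parity with noise [14].

Positive models still encode short parities. Take a binary tree with $t$ leaves below a uniform class $C\in\{-1,1\}$. A latent node that receives a sign $s$ takes the state $(s_1,s_2)$ with probability $(1+ss_1s_2/2)/4$, and passes one sign to each child. A leaf reports its sign correctly with probability $3/4$. Let the other features be uniform children of $C$.

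This model is $(4,2,1/8)$-positive. Its distribution is proportional to $1+2^{1-2t}C\prod_{i\in J}Y_i$, where $J$ is the set of the $t$ leaves. Take $t=\lceil\log n\rceil$. Since parities are orthogonal, a statistical query learner needs $n^{\Omega(\log n)}$ queries, or tolerance $n^{-\Omega(\log n)}$, to reach a suitable inverse-polynomial error [5].

## 5 Concluding remarks

Positivity, together with bounded degree and cardinality, suffices for learning the distribution of an HNB model in quasi-polynomial time. This holds even when the structure cannot be identified. In that case Theorem 3 still confines the descendants of each latent variable to unions of blocks in a short list of partitions.

The algorithm is not practical, and its exponent is much larger than that of the lower bound. We do not know whether it can be made to return a positive HNB model, or whether the bound on the number of children can be removed.

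## Appendix: Proofs

We need one lemma before proving Theorem 2.

**Lemma 2** *Let $T$ be a tree of degree at most $b+1$ with $O(n)$ edges. Its nodes carry variables $Z$ that are Markov on $T$. Its edges carry variables $X_e$ that are independent given $Z$, each depending only on its endpoints. Suppose that, given any event about $X$, each joint state of the endpoints of an edge has probability at least a constant $c_1$. Let $M$ be the law of $X$, and let $Q=\bigotimes Q_e$ be positive. For a set $A$ of edges, put*
$$a_A(t)=\sum_{J\subseteq A}t^{|J|}\|(M/Q)_J\|^2 .$$
*Then $a_T(e^u)\le O(1)\,a_T(1)^{O(1)}$ for some $u\ge L^{-O(1)}$.*

**Proof:** Let $m_e=M(X_e=\cdot\,|Z)/Q_e$. Define $m'_e$ in the same way from an independent copy $Z'$, and let $G_e=\mathbb E_{Q_e}[m_em'_e]$. We have $M/Q=\mathbb E_Z\prod_e m_e$, and each $m_e-1$ has mean zero. Hence
$$a_A(t)=\mathbb E_{Z,Z'}\prod_{e\in A}\big(1+t(G_e-1)\big).$$
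Bayes' rule gives $M(x_e|Z)\ge c_1M(x_e)$, so $G_e\ge c_1^2$. All factors are thus nonnegative for $1\le t\le1+c_1^2$.

Split a connected set $A$ at one node into connected parts $A_i$. Given the two states at that node, the expectation factorizes. By nonnegativity, the factor for $A_i$ is at most $c_1^{-2}a_{A_i}(t)$. Also, $a_A(1)=\|M_A/Q_A\|^2$, and $M_A$ is comparable to $\bigotimes M_{A_i}$. So, for a constant $K\ge2$,
$$a_A(t)\le K\prod_i a_{A_i}(t),\qquad \prod_ia_{A_i}(1)\le Ka_A(1). \tag{5}$$

First suppose $a_A(1)\le K_1:=K^{2b+3}$. The mass $a_A(1)-1$ is superadditive in $A$. Say that $A$ has *grade $j$* if its mass is at most $K_12^{-j}$ and $|A|\le2^{-j}|T|$.

Root $A$, take a lowest node whose subtree has more than half the mass, and detach each edge at that node. Every remaining part has at most half the mass. Do the same for size. This splits a set of grade $j$ into $O(1)$ parts, each a single edge or a set of grade $j+1$. A single edge has $a_e(t)\le2K_1$.

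Let $j_0$ be a large constant. Put $u_j=\log(1+c_1^2)$ for $j>\log_2|T|$, and $u_j=(1-j_0/(2j))u_{j+1}$ for the other $j\ge j_0$. We claim that $a_A(e^{u_j})\le2$ for every set of grade $j\ge j_0$. There is nothing to prove for $j>\log_2|T|$. For smaller $j$, induction and (5) give $a_A(e^{u_{j+1}})\le K'$, with $K'$ independent of $j_0$. Hölder's inequality then gives
$$a_A(e^{u_j})-1\le(K_12^{-j})^{j_0/(2j)}K'\le K_1K'2^{-j_0/2}\le1 .$$
Put $u=u_{j_0}$. The product defining it is at least $L^{-O(1)}$. A set of grade zero splits into $O(1)$ single edges and sets of grade $j_0$. Hence $a_A(e^u)\le K_2$ for a constant $K_2$.

For a general connected $A$, we prove $a_A(e^u)\le K_2a_A(1)^{p}$ by induction on $|A|$, where $p$ is a large constant. Root $A$, and call an edge together with everything below it a *branch*. If every branch has $a(1)\le K^2$, the first case applies by (5).

Otherwise take a minimal branch $A'$ with $z:=a_{A'}(1)>K^2$. The first case applies to its sub-branches, so $a_{A'}(e^u)=O(z)$. By (5),
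$$a_{A\setminus A'}(1)\le Ka_A(1)/z\le z^{-1/2}a_A(1).$$
Therefore $a_A(e^u)\le O(z^{1-p/2})K_2a_A(1)^p$, which completes the induction. Q.E.D.

**Proof of Theorem 2:** Let $\mathcal N_\ell$ be the sum of $I-E_v$ over level $\ell$. Condition on the vector $s$ of summaries at that level. Then $Q$ is a product over the pieces, and $\mathcal N_\ell$ is the Efron–Stein degree. Regard each piece as an edge between its boundary nodes, adding one-state endpoints where needed. Lemma 2 then applies to $M(\cdot|s)$.

Put $r(s)=\mathbb E_Q[f|s]$. For a number $R\ge1$, call $s$ *bad* if $\mathbb E_Q[f^2|s]>Rr(s)^2$. By Lemma 2, the other values of $s$ contribute at most $O(1)R^{O(1)}e^{-uD}\|f\|_2^2$ to the squared norm of the part of $f$ with $\mathcal N_\ell>D$.

For the bad values, $\mathbb E_Q[f;\text{bad}]\le R^{-1/2}\|f\|_2$. By Cauchy–Schwarz,
$$\mathbb E_Q[f^2;\text{bad}]\le R^{-1/4}\|f\|_3^2.$$
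Taking $R$ to be a small power of $e^{uD}$ bounds both contributions by $O(e^{-\Omega(uD)})\|f\|_3^2$.

Finally, the operators $\mathcal N_\ell$ commute, and $\mathcal N>D$ forces $\mathcal N_\ell>D/O(L)$ at one of $O(L)$ levels. Q.E.D.

**Proof of Theorem 3:** Write $P$ for $P_U$, and let $H=\Phi/P^r$. This function is bounded.

*Step 1: choice of the partition.* Let $s_r$ be the maximum of $\mathbb E|H|$ over choices of order $r$ with $I\subseteq U_v$ and $I'\subseteq U\setminus U_v$. Then $s_1=1$. Also $s_{k^2+1}=0$, because the boundary of $v$ has at most $k^2$ states. Take the least $r$ with $s_{r+1}<\sigma_{r+1}$, and pivots that attain $s_r\ge\sigma_r$. Let $\Pi_v$ be the resulting partition.

Let $i\in U_v$ and $j\notin U_v$. If either is a pivot, then $\Gamma_{ij}=0$. Otherwise, the four matrices in $\Gamma_{ij}$, divided by $P(x)$, form a bounded $2r\times2r$ matrix. Its minors of order $r+1$ have expected absolute value $O(s_{r+1})$. Its expected distance from rank $r$ is therefore $O(s_{r+1}^{1/(r+1)})$.

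For a matrix of rank at most $r$, the two products of determinants agree. Hence $\mathbb E\Gamma_{ij}\le\theta_r$, which proves (i). The sum $\Gamma$ of $\Gamma_{ij}$ over pairs in different blocks satisfies $\mathbb E\Gamma\le3n^2\theta_r$.

*Step 2: most pieces are good.* Call a piece of the hierarchy *good* if there are values of the features outside it, and a number $s>0$, such that conditionally on these values
$$\Pr(s/4\le|H|\le2s)\ge1-\beta,\qquad \mathbb E\Gamma\le\beta s^2. \tag{6}$$
We show that each level has only polylogarithmically many pieces that are not good.

Let $m$ be a large constant times $\log^2(1/\sigma_r)$, and let $\rho$ be a large constant times $\log m$. Only $b^{O(\rho)}$ pieces of a level lie within distance $2\rho$ of a given piece or pivot. So, among $m^{O(1)}$ pieces of a level, we can choose $m$ that are more than $2\rho$ from each other and from the pivots. It suffices to show that one of these is good.

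The function $H$ depends on the value $x_i$ of piece $i$ only through the posterior of its boundary given $x_i$. This dependence is Lipschitz. Divide the posteriors into $O(\zeta^{-k^2})$ boxes of diameter $\zeta$, where $\zeta$ is a small constant times $\sigma_r/m$. Call $x_i$ *heavy* if its box has probability at least $\pi=\beta\zeta^{k^2+1}$. The other values have total probability $O(\beta\zeta)$. By (1), this also holds given the remaining features.

Since $\mathbb E|H|\ge\sigma_r$ and $H$ is bounded, we can fix the features outside the $m$ pieces so that, conditionally,
$$\mathbb E\big[|H|;\text{all }x_i\text{ heavy}\big]\ge\sigma_r/4,\qquad \mathbb E\Gamma=O(n^2\theta_r/\sigma_r).$$
Let $x^0$ maximize $|H|$ over heavy values, and let $s\ge\sigma_r/4$ be the maximum. We claim that, for some $i$, every heavy replacement of $x_i^0$ keeps $|H|\ge s/2$.

Suppose not, and choose a violating value $x_i^1$ for each $i$. For $\xi\in\{0,1\}^m$, let $x^\xi$ use $x_i^{\xi_i}$ on piece $i$. Let $O_i$ consist of the nodes at distance $\rho$ from piece $i$ on the paths to the other chosen pieces and to the pivots. There are $O(m)$ such nodes. Given all of them, the pieces are independent of each other and of the pivots. Consequently, for every setting of the pivots,
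$$P(x^\xi)=P(x^0)\prod_iw_i^{\xi_i}\cdot\mathbb E\Big[\prod_i\big(1+\xi_ie_i(Z_{O_i})\big)\,\Big|\,x^0\Big].$$
Here $w_i(1+e_i)$ is the mean, given $Z_{O_i}$ and $x^0$, of $P(x_i^1|z)/P(x_i^0|z)$ over the boundary state $z$. The constant $w_i$ is its value at one fixed state of $O_i$. Neither $w_i$ nor $e_i$ depends on the pivots.

The ratios being averaged are comparable to each other. Along the path from a node of $O_i$ to the piece, all transition probabilities are at least $c$. Changing the nodes of $O_i$ one at a time and coupling gives $|e_i|=O(m(1-c)^\rho)\le1/(10m)$.

Give a multilinear polynomial $\sum h_J\xi^J$ the norm $\sum2^{|J|}|h_J|$. This norm is submultiplicative for functions on $\{0,1\}^m$. The expectation above is within $1/2$ of the constant one in this norm, and the $w_i$ cancel in $H$. Hence $\xi\mapsto H(x^\xi)$ has norm $O(1)$. It is thus uniformly within $s/10$ of a polynomial of degree $O(\log(1/\sigma_r))$.

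After division by $s$, this polynomial has absolute value at most $1.1$ on the cube, at least $0.9$ at zero, and at most $0.6$ at each unit vector. By symmetrization and Markov's inequality, such a polynomial has degree $\Omega(\sqrt m)$ [15]. This contradicts the choice of $m$ and proves the claim.

Now let the other $m-1$ pieces vary within the boxes of $x^0$. This changes $H$ by $O(m\zeta)\le s/4$, so the first part of (6) holds for piece $i$. These values have conditional probability at least $\Omega(\pi)^m$. For one of them,
$$\mathbb E\Gamma\le O(n^2\theta_r/\sigma_r)\cdot O(1/\pi)^{m}\le\beta s^2,$$
provided $a_1$ is large enough. Thus piece $i$ is good.

*Step 3: a good piece is comparable to a near product.* Fix a good piece and the outside values in (6). Let $\varphi$ be $|H|/s$, clipped to $[1/4,2]$. Let $\mu$ be the distribution on the piece that is proportional to $P\varphi^{1/r}$. It is comparable to the marginal of $P$ on the piece. Where no clipping occurs, $\mu^r$ is proportional to $|\Phi|$. By (6), for features $i,j$ in different blocks,
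$$\mathbb E_\mu\max\Big(\log\frac{\mu(x)\mu(x^{ij})}{\mu(x^i)\mu(x^j)}\Big)^2=O(\beta). \tag{7}$$

Every distribution $\nu$ that is comparable to a conditional satisfies
$$\operatorname{Var}_\nu f\le n^{O(1)}\sum_j\mathbb E_\nu\max\big(f(x)-f(x^j)\big)^2. \tag{8}$$
To see this, change one sample into an independent one, feature by feature, in the left-to-right order of the hierarchy. Each prefix is a union of $O(\log n)$ pieces. By (1), each intermediate configuration has law at most $n^{O(1)}\nu$. Cauchy–Schwarz gives (8).

Let $B$ be the part of a block inside the piece, and let $B'$ be the rest of the piece. For $j\in B$, apply (8) conditionally on $x_{B\setminus j}$ to the conditional probabilities of feature $j$. By (7), $\mu(x_j|x_{B\setminus j},x_{B'})$ and $\mu(x_j|x_{B\setminus j})$ differ by $n^{O(1)}\beta$ in mean square. Both are bounded below by a constant.

Next apply (8) under $\mu_B$ to $f=(\mu(x_B|x_{B'})/\mu(x_B))^{1/2}$. The ratio $f(x^j)/f(x)$ involves only the two conditional probabilities just compared. Averaging over $x_{B'}$ gives $\mathbb E\operatorname{Var}f\le n^{O(1)}\beta$. As $\mathbb E_{\mu_B}f^2=1$, it follows that $\|\mu-\mu_B\otimes\mu_{B'}\|\le n^{O(1)}\sqrt\beta$. Summing over blocks, $Q_0=\bigotimes_B\mu_B$ satisfies $\|\mu-Q_0\|\le n^{O(1)}\sqrt\beta$.

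*Step 4: the product can be made thin.* Choose a constant $\kappa$ with $2^\kappa>(r!\,k^r)^2$, and put $\lambda=\beta^{1/(10\kappa)}$. Say that $B$ is *linked* at an edge if $\mu_B$ is more than $\lambda$ from the product of its marginals on the two sides. We claim that fewer than $\kappa$ blocks are linked at any edge.

Suppose $\kappa$ blocks are linked, and draw $x,x'$ independently from $Q_0$. On each side of the edge, let each of these blocks take its values from $x$ or from $x'$. Let the other blocks use $x$. This gives a $2^\kappa\times2^\kappa$ array of configurations, each with law $O(1)Q_0$.

Up to scaling of rows and columns, the values of $Q_0^{2r}$ on the array form the matrix
$$\bigotimes_{B}\begin{pmatrix}1&1\\1&\chi_B^{2r}\end{pmatrix}.$$
The cross-ratios $\chi_B$ are independent and comparable to one. Since $B$ is linked, $\mathbb E|\chi_B-1|=\Omega(\lambda)$. So, with probability $\Omega(\beta^{1/10})$, the least singular value is $\Omega(\beta^{1/10})$.

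Except with probability $n^{O(1)}\beta^{3/10}$, no configuration in the array is clipped and $\mu/Q_0=1\pm\beta^{1/5}$ throughout. Hence $\Phi^2$ has rank $2^\kappa$ on some array. But $P$ has rank at most $k$ across the edge, so $\Phi^2$ has rank at most $(r!\,k^r)^2$. This proves the claim.

Cut each block at every edge where it is not linked. The product of the marginals of $\mu$ on the resulting cells is thin, and it is within $n^{O(1)}\lambda$ of $\mu$. Each factor is comparable to a marginal of $P$, and only $O(1)$ factors cross any split in the hierarchy. Lemma 1 therefore applies to this product.

*Step 5: assembly.* The maximal good pieces, together with the single edges lying in no good piece, partition the tree. By Step 2 there are polylogarithmically many of them. Let $Q^v$ be the product of the distributions from Step 4 and the marginals of $P$ on these single edges. Then (ii) holds, and (iii) follows from Lemma 1 and (1). Q.E.D.

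Two more lemmas are needed for Theorem 4.

**Lemma 3** *Let $Q$ be a product over at most $n$ blocks. Let $f$ be vector-valued, with $\sum_Je^{u|J|}\|f_J\|^2\le A^2$ and $0<u\le1$. For every $d\ge1$, there are numbers $c_J$ with $\sum|c_J|\le(2n)^{O(d)}$ such that, for independent $x,y\sim Q$,*
$$\Big\|f(x)-\sum_{|J|\le d}c_Jf(y[J\leftarrow x])\Big\|_{L^2}\le O(Au^{-2})\,e^{-\Omega(u^2d)}.$$

**Proof:** Let $g(\rho)$ be the mean of $f(y[J\leftarrow x])$ when each block joins $J$ with probability $\rho$. This is a polynomial in $\rho$ with $g(1)=f(x)$. Its coefficient of $\rho^j$ is a signed sum of at most $(2n)^j$ values $f(y[J\leftarrow x])$ with $|J|\le j$. For complex $\rho$, orthogonality gives
$$\|g(\rho)\|_{L^2}^2=\sum_J(|\rho|^2+|1-\rho|^2)^{|J|}\|f_J\|^2.$$
So $\|g\|\le A$ on the disc with center $1/2$ and radius $1/2+u/4$.

Let $\phi$ be a Möbius map from the unit disc onto this disc, with $\phi(0)=0$. Then $z=\phi^{-1}(1)$ satisfies $|z|\le1-\Omega(u^2)$. Truncate the Taylor series of $g\circ\phi$ at degree $d$ and evaluate it at $z$. Cauchy's estimate gives the error bound. Since $|\phi|\le2$, the truncation combines the first $d+1$ coefficients of $g$ with weights at most $(d+1)2^d$. Q.E.D.

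For a piece $v$, let $p_v(x_v)$ be the conditional distribution of $U\setminus U_v$ given $x_v$.

**Lemma 4** *For every accuracy $\theta$, there are accuracies $\eta,\delta_0$, a polylogarithmic $d$ and a quasi-polynomial $N_0$ with the following property. Draw $y,y^1,\dots,y^{N_0}$ independently from the marginal of $Q^v$ on $U\setminus U_v$. One can select $k^2$ configurations $y_j=y[V_j\leftarrow y^{i_j}]$, with each $V_j$ a union of at most $d$ blocks, such that for any $\delta_0$-oracle the statistic*
$$\tilde S_v(x_v)=\Big(\Big\lfloor\frac1\eta\log\frac{\hat P(x_v,y_j)}{\hat P(x_v,y)}\Big\rfloor\Big)_{j\le k^2}$$
*satisfies $\mathbb E\|p_v-P(\cdot|\tilde S_v)\|\le\theta$. The expectation includes the draws.*

**Proof:** Let $z$ be the boundary state of $v$, and let $Q$ be the marginal in the statement. For an outside configuration $x$ and an inside configuration $a$, define the vectors
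$$\pi(x)=(P(z|x))_z,\qquad f(x)=\pi(x)\frac{P(x)}{Q(x)},\qquad \lambda(a)=\Big(\frac{P(z|a)}{P(z)}\Big)_z .$$
Then $\kappa(a,x):=\langle\lambda(a),\pi(x)\rangle$ equals $P(a,x)/(P(a)P(x))$, which is comparable to one.

Among the vectors $\pi(y[J\leftarrow y^i])$ with $|J|\le d$, choose a basis of their span with maximal volume. This defines the $y_j$, with repetitions if necessary.

Add a fresh $x\sim Q$ to the samples $y^i$. At most $k^2$ of the samples are needed to attain the resulting span and maximal volume. By exchangeability, $x$ is needed with probability at most $k^2/N_0$. If it is not needed, Cramer's rule expresses every $\pi(y[J\leftarrow x])$ in the chosen basis with coefficients in $[-1,1]$.

Let $a,a'$ each have law $P_v$ and be conditionally independent given a common value of $\tilde S_v$. It suffices to bound $\mathbb E\|p_v(a)-p_v(a')\|$. Put
$$\psi=\frac{\lambda(a)}{\kappa(a,y)}-\frac{\lambda(a')}{\kappa(a',y)}.$$
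Then $Q(x)\langle\psi,f(x)\rangle=P(x|a)/\kappa(a,y)-P(x|a')/\kappa(a',y)$. Both conditional distributions sum to one, so
$$\|p_v(a)-p_v(a')\|=O\big(\mathbb E_{x}|\langle\psi,f(x)\rangle|\big).$$

Suppose the oracle has relative error at most $\eta$ at the configurations used for $a$ and $a'$. Then $|\langle\psi,\pi(y_j)\rangle|=O(\eta)$ for all $j$. By Theorem 3(iii) and a union bound over all candidates, this supposition fails with probability at most $N_0(2n)^de^W(\delta_0/\eta)^{1/2}$.

By Corollary 1, Lemma 3 applies to $f$ with $A\le e^W$. The ratio $P/Q$ has mean one at each $y[J\leftarrow x]$. Altogether,
$$\mathbb E\|p_v(a)-p_v(a')\|\le e^{W-\Omega(u^2d)}+e^WN_0^{-1/2}+(2n)^{O(d)}\eta+N_0(2n)^de^W(\delta_0/\eta)^{1/2}.$$
Choose $d$, $N_0$, $\eta$ and $\delta_0$ in this order. Q.E.D.

**Proof of Theorem 4:**

*Step 1: a summary system.* On a single edge, let $S_v=\tilde S_v=x_v$. Let $v$ have depth $\ell$ and children $v_1,v_2$. The distributions $p_v(x_v)$ span a space of dimension at most $k^2$. Choose coordinates on it whose maximum norm is comparable to $\|\cdot\|$. Let $\hat p_v$ be the distribution of $U\setminus U_v$ given $S_{v_1},S_{v_2}$. Define $S_v$ as the box that contains $\hat p_v$ in a shifted grid of mesh $\beta^{\ell+1}$. It takes quasi-polynomially many values.

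Let $e_v=\mathbb E\|p_v-P(\cdot|S_v)\|$. This is the change in $P_U$ caused by resampling $x_v$ given $S_v$. Resampling both children changes $P_U$ by at most $e_{v_1}+e_{v_2}$. Hence $\mathbb E\|p_v-\hat p_v\|\le2(e_{v_1}+e_{v_2})$. By induction, this is $O(\beta^{\ell+2})$ and $e_v=O(\beta^{\ell+1})$.

Averaging over shifts, we can choose the grid so that, with probability $1-O(\beta)$, the point $p_v$ lies in the box $S_v$ at distance more than $\beta^{\ell+2}$ from its boundary.

Apply Lemma 4 with $\theta=\beta^{\ell_{\max}+5}$, where $\ell_{\max}$ is the depth of the hierarchy. Use independent draws for different pieces. This fixes $\eta$ and $\delta_0$. With probability at least $1/2$, the draws are *successful*, meaning that every piece has $\mathbb E\|p_v-P(\cdot|\tilde S_v)\|\le\beta^{\ell+3}$. In that case, a function of $\tilde S_v$ predicts $S_v$ with error probability $O(\beta)$.

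Put $Q_v=P_v$ on single edges, and otherwise
$$Q_v=Q_{v_1}Q_{v_2}\,\frac{P(S_{v_1},S_{v_2})}{P(S_{v_1})P(S_{v_2})}.$$
Let $Q$ be the distribution at the top. Its marginals are the $Q_v$, and the $S_v$ form a summary system for it. Moreover,
$$\|P_v-Q_v\|\le\sum_{i=1,2}\big(e_{v_i}+\|P_{v_i}-Q_{v_i}\|\big)=O(n\beta).$$
Lemma 1 gives $[P_U:Q]_{q_0}=O(1)$.

*Step 2: an event on few summaries.* By (2) and (4), $\sum_iw_i\|M_i/Q\|_3^2=O(1/\varepsilon_1)$. Summing (4) over an orthonormal basis of the functions of degree above $D$ gives
$$\|(\Delta/Q)^{>D}\|^2\le\sum_iw_i\|(M_i/Q)^{>D}\|^2 .$$
By Theorem 2, this is at most $\varepsilon_1^2/2$ for a polylogarithmic $D$. On the other hand, $\|\Delta/Q\|_2\ge\varepsilon_1$.

The remaining part is a sum of $(2n)^{O(D)}$ orthogonal components
$$\prod_{v\in\mathcal S}(I-E_v)\prod_{v\notin\mathcal S}E_v\,(\Delta/Q),\qquad|\mathcal S|\le D.$$
A component vanishes unless $\mathcal S$ is closed under taking ancestors and contains no single edge. In that case, it depends only on the summaries of the maximal pieces outside $\mathcal S$. These form a partition of the tree into at most $D+1$ pieces. So, for one such partition,
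$$\sum_{\mathcal E}\frac{\|\Delta(\mathcal E)\|^2}{Q(\mathcal E)}\ge\varepsilon_1^2(2n)^{-O(D)},$$
where $\mathcal E$ ranges over the events that fix its summaries.

By (4), $\|\Delta(\mathcal E)\|\le O(\varepsilon_1^{-1/2})Q(\mathcal E)^{2/3}$. Each term is therefore at most $O(\varepsilon_1^{-3/4})\|\Delta(\mathcal E)\|^{1/2}$. There are quasi-polynomially many terms, so some $\|\Delta(\mathcal E)\|$ is at least an accuracy.

Let $g$ be the direction of this vector, and put $\nu=\langle g,\Delta\rangle$. The vector $g$ does not depend on the draws. By (4), $|\nu(h)|\le\varepsilon_1^{-1/2}\|h\|_{L^2(P)}$.

*Step 3: replacing the summaries by the statistics $\tilde S_v$.* The prediction error $O(\beta)$ may be much larger than $\nu(\mathcal E)$, so we correct it to high order. Fix successful draws. Let $X_v$ be the point mass at $S_v$, and let $\tilde X_v$ be the point mass at its prediction. Regard them as vector-valued functions of $x_v$, with norm $(\mathbb E_P\|\cdot\|_1^2)^{1/2}$.

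The rule that computes $S_v$ from its children induces a bilinear map $*$ with $X_v=X_{v_1}*X_{v_2}$. The residual $\Theta_v=\tilde X_v-\tilde X_{v_1}*\tilde X_{v_2}$ has norm $O(\sqrt\beta)$. For complex $s$, put $\Psi_v(s)=X_v$ on single edges, and otherwise
$$\Psi_v(s)=\Psi_{v_1}(s)*\Psi_{v_2}(s)+(1-s)\Theta_v .$$
Then $\Psi_v(0)=\tilde X_v$ and $\Psi_v(1)=X_v$.

For $|s|\le2$, inequality (1) shows that the errors $d_v=\|\Psi_v(s)-X_v\|$ satisfy
$$d_v\le d_{v_1}+d_{v_2}+O(d_{v_1}d_{v_2})+O(\sqrt\beta).$$
Hence $d_v\le n^{O(1)}\sqrt\beta\le1$. By Cauchy's estimate, the Taylor polynomial of $\Psi_v$ of degree $j$, evaluated at one, is within $2^{1-j}$ of $X_v$.

Expanding the recursion writes the coefficient of $s^j$ as a signed sum over sets of $j$ disjoint subpieces of $v$. Each term combines $\Theta$ on those subpieces with $\tilde X$ on the maximal subpieces disjoint from them. It is therefore a signed sum of $2^j$ point masses. Each point mass is determined by the statistics $\tilde S$ on a partition of $v$ into $O(1+jL)$ pieces.

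Apply this to each piece in the definition of $\mathcal E$, with $j$ polylogarithmic and large enough, and multiply the results. By (1), the product approximates $1_{\mathcal E}$ in $L^2(P)$ to within $2^{O(D)-j}$. It is a signed sum of quasi-polynomially many indicators. Hence $|\nu(\mathcal E')|$ is at least an accuracy for some event $\mathcal E'$ that fixes $\tilde S_v$ on a partition $\mathcal P$ of the tree into polylogarithmically many pieces.

*Step 4: reduction to few blocks.* Let $Q^*$ be the product, over $v\in\mathcal P$, of the marginals of $Q^v$ on $U_v$. It is a thin product, and $[P_U:Q^*]_{q_0}\le e^{W|\mathcal P|}$. Take as blocks those of $\Pi_v$ inside $U_v$, for $v\in\mathcal P$.

By Corollary 1 and (4), there is a polylogarithmic $D'$ such that the part of $\nu/Q^*$ of degree above $D'$ has norm at most $|\nu(\mathcal E')|/2$. So $|\nu((1_{\mathcal E'})_J)|$ is at least an accuracy for some set $J$ of at most $D'$ blocks. This component is a signed sum of the functions
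$$x\mapsto\mathbb E_{z\sim Q^*}1_{\mathcal E'}(z[I\leftarrow x]),\qquad I\subseteq J.$$
For some $I$, therefore, $\mathbb E_z|\nu(1_{\mathcal E'}(z[I\leftarrow\cdot\,]))|$ is at least an accuracy.

The statistic $\tilde S_v$ evaluated at $z[I\leftarrow x]$ is exactly a probe (3). Its set $V$ is the part of $I$ in $U_v$. Its record $\omega^0$ consists of $z_v$ and the draw $y$ for $v$, and has law $Q^v$. Its other records are the selected $y^{i_j}$, completed independently on $U_v$ to have law $Q^v$. On a single edge, we obtain either a condition on one feature or a constant zero or one. Dropping such a constant cannot decrease $|\nu|$. We thus obtain a test in $\mathcal T_t$, for a polylogarithmic $t$.

The specification and the selected indices depend on the draws, but they have only quasi-polynomially many possibilities. The draws are successful with probability at least $1/2$. Hence, for one fixed specification and one fixed choice of indices, $\mathbb E|\nu(\tau)|$ is at least an accuracy when the records are independent with laws $Q^v$.

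Only $O(t)$ records occur in this test. By Theorem 3(iii), the last expectation is at most $e^{O(Wt)}(\mathbb E_\omega\nu(\tau)^2)^{1/2}$, where the records now have law $P_U$. This gives $\varepsilon_2$. Q.E.D.

**Proof of Theorem 1:** We show that the step in Section 3.3 preserves a suitable accuracy $\delta$. Choose $\delta\le\varepsilon/n^{2}$ small enough that $O(n\delta)$ is at most $\varepsilon/2$ and suffices for Theorems 3 and 4. One further condition on $\delta$ appears in Step 1. We first treat all integrals as exact.

*Step 1: the reference measures.* For each candidate $B$ with $|B|\ge2$, some piece of the hierarchy contains between a third and two thirds of $B$. Call the split obtained from its partition *right*. Put $\gamma=4L^{-3}$. By Theorem 3 and (2), a right split satisfies
$$[P_B:P_{B_1}\otimes P_{B_2}]_{1+\gamma}\le e^W,\qquad[P_{B_1}\otimes P_{B_2}:P_B]_{1+\gamma}\le e^W. \tag{9}$$

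We claim that $r_B=P_B/R_B$ satisfies
$$\|r_B\|_{L^s(P)}\le k+5\qquad\text{if }|B|\le1.5^j\text{ and }1/s=3\gamma j. \tag{10}$$
This holds for singletons. In general, $r_B\le4$ outside an event of probability $O(n\delta)$. On that event, we use
$$r_B\le n^{O(1)}\,\frac{P_B}{P_{B_1}P_{B_2}}\;r_{B_1}r_{B_2}.$$
By (9), the fraction has $L^{1/\gamma}(P)$ norm at most $e^W$. By (9) and induction, $r_{B_1}r_{B_2}$ has norm at most $e^W$ at the exponent with reciprocal $3\gamma(j-1)+\gamma$. Hölder's inequality bounds the contribution of the event by $O(n\delta)^\gamma e^W$. We choose $\delta$ so that this is at most one. This proves (10) and fixes $\delta$.

Now let $B$ be reached from $U$ by right splits, and write $y=(x_{\bar B},Y)$. Apply (9) along the $O(L)$ splits that lead to $B$. Then apply it in the reverse direction, after marginalizing to $\bar B$. This gives $[P_U:P_B\otimes P_{\bar B}]_q\le e^W$ with $q=1+O(L^{-2})$. Including $Y$ costs a constant factor. Together with (10), and with $m=L^{3/2}$, we get
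$$\Big\|\frac{P(x_B|y)}{R_B}\Big\|_{L^m(P)}\le e^W,\qquad \Big\|\frac{P(x_{B_i}|y)}{R_{B_i}}\Big\|_{L^m(P)}\le e^W\quad(i=1,2). \tag{11}$$
The second bound uses the same argument for $B_i$, followed by marginalization.

*Step 2: the errors.* Put $p_y=P(x_B|y)$ and
$$\operatorname{err}(B)^2=\mathbb E_y\operatorname{dist}_B(p_y,V_B)^2.$$
This is zero for singletons. By (11), $\mathbb E\|p_y\|_B^4\le e^W$.

Let $\pi_1$ be the projection on $V_{B_1}$. In the norm defined by $R_{B_1}\otimes R_{B_2}$,
$$\mathbb E_y\|(I-\pi_1)p_y\|^2=\mathbb E\Big[\frac{P(x_{B_2}|y)}{R_{B_2}}\operatorname{dist}_{B_1}\big(P(\cdot|x_{B_2},y),V_{B_1}\big)^2\Big]\le e^W\operatorname{err}(B_1)^{2-4/m}.$$
The inequality follows from Hölder's inequality, (11) and the fourth moment bound for $B_1$. The same holds for $B_2$.

Since $R_B\ge n^{-O(1)}R_{B_1}\otimes R_{B_2}$, passing to $\|\cdot\|_B$ costs a polynomial factor. The projection of $p_y$ on $V_{B_1}\otimes V_{B_2}$ has a coefficient vector of mean squared length at most $e^W$, again by (11). Restricting to $V_B^\circ$ therefore adds an error of at most $e^W\sqrt{\varepsilon_1}$.

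It remains to bound the loss from keeping only $N$ eigenvectors. Let $G$ be the projection on the orthogonal complement of $V_B$ in $V_B^\circ$. For a state $j$ of $Y$, put $\Delta(x_{\bar B})=G\,P(\cdot,x_{\bar B},j)$. Since $G$ is a contraction, the first part of (4) holds with the conditionals $P(x_{\bar B}|x_B,j)$ and the weights $P(x_B,j)^2/R_B(x_B)$. By Step 1 and Hölder's inequality, the sum in the second part is at most $e^W$. We take $\varepsilon_1\le e^{-W}$.

The matrix whose eigenvectors define $V_B$ has trace $O(|\mathcal T_t|)$, by (10). For every unit vector $g$ in the range of $G$, it follows that
$$\sum_\tau\mathbb E_\omega\langle g,\Delta(\tau)\rangle^2=O(|\mathcal T_t|/N).$$
Choose a quasi-polynomial $N$ that makes this less than $\varepsilon_2/2$. Theorem 4 then gives $\sum_x\|\Delta(x)\|<\varepsilon_1$. Summing over $j$ yields $\mathbb E_y\|Gp_y\|\le k\varepsilon_1$. The fourth moment bound gives $\mathbb E_y\|Gp_y\|^2\le e^W\sqrt{\varepsilon_1}$. In summary,
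$$\operatorname{err}(B)\le e^W\Big(\operatorname{err}(B_1)^{1-2/m}+\operatorname{err}(B_2)^{1-2/m}+\varepsilon_1^{1/4}\Big).$$

There are $O(L)$ levels, and $(1-2/m)^{O(L)}\ge1/2$. Hence $\operatorname{err}(U)\le e^W\varepsilon_1^{1/8}$. We choose $\varepsilon_1$ so that this is at most $\delta/2$. Since $R_U$ has mass at most one, the new measure is within $\delta/2$ of $P_{U\cup\{Y\}}$ in $\ell_1$. The parameters were chosen in the order $\delta$, $\varepsilon_1$, $(t,\varepsilon_2)$, $N$, so there is no circularity.

*Step 3: computation.* Basis elements satisfy $|F_i|\le2NR_B^+$. Hence each product in the Gram matrix is at most $n^{O(1)}N^2R_B$ in absolute value. Unit vectors of $V_B^\circ$ have coefficient vectors of length at most $\varepsilon_1^{-1/2}$. Every required inner product is therefore the integral of a function with a quasi-polynomial bound, under $R_B$ or under $P$.

We sample $R_B$ recursively as a mixture, and $R_B^+$ from $R_B$ by rejection, estimating their masses along the way. Each of the $O(L)$ levels multiplies the cost by a quasi-polynomial factor. So all integrals and all averages over $\omega$ can be estimated to any accuracy in quasi-polynomial time, with total failure probability at most $\varepsilon$.

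Step 2 used only three properties of the computed spaces: orthonormality of the bases, the error caused by restricting to $V_B^\circ$, and the bound on the discarded part of the quadratic form. With sufficiently accurate estimates, all three hold up to a factor less than two. Estimating the final projection adds at most $\delta/2$.

The old circuit is used only to compute the structure and coefficients of the new one. Circuit sizes therefore do not compound from one feature to the next. We start from the empirical distribution of one feature and add the others in turn. For each class, we convert the final measure into an oracle. Combining these oracles with the empirical class frequencies gives $\hat P$. Q.E.D.
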